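# A Counting Proof of the Coverage Formula for One-Shot Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we give a short proof of the main theorem of Humbert, Le Bars, Bellet and Arlot (2023), which determines the coverage of the quantile-of-quantiles prediction set. We sort all the scores and record how many scores of each agent precede the test score. The law of these counts follows from a one-line count of permutations, and it is exactly the summand of the coverage formula. The proof needs no quantile transform, no distribution of order statistics and no integral. It gives both the lower bound and the equality case, and it only requires exchangeable scores.

## 1. Introduction

In one-shot Federated Learning (FL), several agents keep their data locally and each sends a single message to a server. Given a test point $(X,Y)$ and a level $\alpha\in(0,1)$, the server would like to turn these messages into a set $\widehat{\mathcal C}(X)$ satisfying

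$$
\mathbb P\big(Y\in\widehat{\mathcal C}(X)\big)\geqslant 1-\alpha . \tag{1}
$$

Humbert et al. (2023) solve this problem with Conformal Prediction (CP). Each agent reports its $\ell$-th smallest score, and the $k$-th smallest report is used as a threshold. Their main result (Theorem 3.2 in their paper) bounds the coverage from below by an explicit number $M_{\ell,k}$, with equality for continuous scores. Any pair with $M_{\ell,k}\geqslant 1-\alpha$ therefore achieves (1).

The number $M_{\ell,k}$ is built from ratios of binomial coefficients. Yet the derivations we know reach it analytically, through the distribution of an order statistic of order statistics. In this work, we obtain it directly by counting.

**Contributions.** We prove the full theorem from two elementary observations. First, all orderings of the scores are equally likely. Second, the test point is missed exactly when at least $k$ agents each hold at least $\ell$ scores below the test score. As a by-product, independence can be weakened to exchangeability. The same count also gives the shorter expression of $M_{\ell,k}$ found by Humbert et al. (2024), and the formula for agents with different sample sizes.

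## 2. Background and Related Work

### 2.1 Split Conformal Prediction

Split CP (Papadopoulos et al., 2002; Vovk et al., 2005; Lei et al., 2018) takes as its threshold the $r$-th smallest of $N$ calibration scores. Its analysis rests on symmetry. Once ties are broken at random, the rank of the test score among $N+1$ exchangeable scores is uniform, so the coverage is at least $r/(N+1)$. We borrow this standard device, and additionally keep track of which agent owns each score.

### 2.2 Related Work in Federated Learning

The original proof (Humbert et al., 2023, Appendix C.1) has four stages:

1. a reduction to uniform scores through the generalized inverse of the c.d.f.;
2. two applications of the formula for the c.d.f. of an order statistic;
3. the expansion of the resulting products of polynomials;
4. a term-by-term integration, whose Beta functions are converted back to binomial coefficients.

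Humbert et al. (2024, Theorem 5) later shortened the formula. Their approach is also analytic, as it identifies $M_{\ell,k}$ with the mean of a Beta-Beta distribution. Both papers assume i.i.d. scores for this result. More recently, Vejling et al. (2026) studied a weighted version of the estimator through asymptotic Beta approximations. We are not aware of an earlier counting proof of the theorem.

Two ingredients of our argument do appear in Humbert et al. (2023), for other purposes. Their Appendix A.2 recognizes a multivariate hypergeometric mass function inside the finished formula and uses it to speed up computation. Their Appendix C.3, on heterogeneous data, expresses miscoverage through the number of reports below the test score.

### 2.3 Related Work on Random Orderings

The counting technique itself is classical. In a uniform ordering of $N+1$ items, a given set of $r$ items is exactly the set of predecessors of another given item with probability $r!\,(N-r)!/(N+1)!$. This is the weight in the value of Shapley (1953), and its representation as a Beta integral underlies the formula of Owen (1972). The notion of pivot used in Appendix B.2 comes from Shapley and Shubik (1954). In reliability theory, similar counts give the signature of a system, including two-level majority systems (Boland, 2001; see also Marichal and Mathonet, 2013). Our contribution is to observe that this count, applied to the test score, is all that the theorem requires. No result from these works is assumed below.

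## 3. Quantile-of-Quantiles by Counting

### 3.1 Setup and Objective

There are $m$ agents with $n$ calibration points each, and we set $N=mn$. A real-valued score function $s$ is built from a predictor $\widehat f$. As in Humbert et al. (2023), all assumptions and probabilities are conditional on $\widehat f$. Unconditional conclusions follow by taking expectations.

Agent $a$ holds the scores $S_i^{(a)}=s(X_i^{(a)},Y_i^{(a)})$ for $1\leqslant i\leqslant n$, and the test score is $S=s(X,Y)$. Fix $1\leqslant \ell\leqslant n$ and $1\leqslant k\leqslant m$. Let $S^{(a)}_{(\ell)}$ be the $\ell$-th smallest score of agent $a$, and let $\widehat Q_{(\ell,k)}$ be the $k$-th smallest of $S^{(1)}_{(\ell)},\dots,S^{(m)}_{(\ell)}$. Our goal is to evaluate the coverage of

$$
\widehat{\mathcal C}_{\ell,k}(X)=\big\{y : s(X,y)\leqslant \widehat Q_{(\ell,k)}\big\}.
$$

### 3.2 Main Result

**Theorem 3.1.** *Assume that the $N+1$ scores are exchangeable, which holds in particular when the calibration and test points are i.i.d. Then*

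$$
\mathbb P\big(Y\in\widehat{\mathcal C}_{\ell,k}(X)\big)\geqslant M_{\ell,k},
$$

*where*

$$
M_{\ell,k}\triangleq 1-\frac1{mn+1}\sum_{j=k}^m\binom mj
\sum_{i_1,\dots,i_j=\ell}^{n}\ \sum_{i_{j+1},\dots,i_m=0}^{\ell-1}
\frac{\binom n{i_1}\cdots\binom n{i_m}}{\binom{mn}{i_1+\cdots+i_m}} . \tag{2}
$$

*Equality holds if $S$ almost surely differs from every calibration score, and in particular if the scores are i.i.d. with a continuous c.d.f.*

This statement contains Theorem 3.2 of Humbert et al. (2023), and we prove it in Appendix B.1. The proof gives a meaning to each part of (2):

- The index $i_a$ is the number of scores of agent $a$ that precede $S$.
- The factor $1/(mn+1)$ is the probability that $S$ has a given rank.
- The ratio of binomial coefficients is the probability, given that rank, that the predecessors of $S$ are shared among the agents as $(i_1,\dots,i_m)$.
- The index $j$ is the number of agents whose report precedes $S$.

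**Particular cases.** When $m=1$, every ratio in (2) equals one, and we recover the split CP value $M_{\ell,1}=\ell/(n+1)$. When $m=n=2$ and $(\ell,k)=(2,1)$, the counts that lead to a miss are $(2,0)$, $(0,2)$, $(2,1)$, $(1,2)$ and $(2,2)$. They account for $4$, $4$, $12$, $12$ and $24$ of the $120$ orderings, so $M_{2,1}=1-56/120=8/15$.

### 3.3 The Shorter Formula

Formula (2) counts the orderings in which the test point is missed. Counting the other orderings removes the sum over $j$.

**Proposition 3.2.** *With the convention $i_k=\ell$,*

$$
M_{\ell,k}=\frac{k\ell}{mn+1}\binom mk
\sum_{i_1,\dots,i_{k-1}=\ell}^{n}\ \sum_{i_{k+1},\dots,i_m=0}^{\ell-1}
\frac{\binom n{i_1}\cdots\binom n{i_m}}{\binom{mn}{i_1+\cdots+i_m}} . \tag{3}
$$

We prove this in Appendix B.2. It is not needed for Theorem 3.1. Since $\ell\binom n\ell=1/\mathrm B(\ell,n-\ell+1)$, where $\mathrm B$ is the Beta function, (3) is the form obtained by Humbert et al. (2024, Theorem 5).

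## 4. Discussion

The marginal coverage of the quantile-of-quantiles set follows from the same symmetry as that of split CP. Because only exchangeability is used, the guarantee also applies when the calibration and test points are drawn uniformly without replacement from a fixed pool. Appendix A treats unequal sample sizes.

Our argument concerns marginal coverage only. For the law of the coverage given the calibration data, we refer to the Beta-Beta analysis of Humbert et al. (2024).

## References

Boland, P. J. (2001). Signatures of indirect majority systems. *Journal of Applied Probability*, 38, 597–603.

Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2023). One-shot federated conformal prediction. *ICML*. arXiv:2302.06322.

Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2024). Marginal and training-conditional guarantees in one-shot federated conformal prediction. arXiv:2405.12567.

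Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113, 1094–1111.

Marichal, J.-L. and Mathonet, P. (2013). Computing system signatures through reliability functions. *Statistics & Probability Letters*, 83. arXiv:1209.3163.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18, 64–79.

Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. *ECML*.

Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

Shapley, L. S. and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. *American Political Science Review*, 48, 787–792.

Vejling, M. V., Biscio, C. A. N., Mazoyer, A., Popovski, P., and Pandey, S. R. (2026). Multi-agent conformal prediction with personalized statistical validity. arXiv:2606.00717.

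Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

# Appendix

## A. Agents with Different Sample Sizes

Suppose that agent $a$ holds $n_a$ scores and reports the $\ell_a$-th smallest, where $1\leqslant \ell_a\leqslant n_a$. Set $N=n_1+\cdots+n_m$. Equations (4) and (5) below then hold, with the same proofs, after replacing $n$ by $n_a$ and $\ell$ by $\ell_a$ for agent $a$. The coverage is therefore at least

$$
1-\frac1{N+1}\sum_{(i_1,\dots,i_m)}
\frac{\binom{n_1}{i_1}\cdots\binom{n_m}{i_m}}{\binom N{i_1+\cdots+i_m}},
$$

where the sum runs over the vectors with $0\leqslant i_a\leqslant n_a$ for all $a$, and $i_a\geqslant\ell_a$ for at least $k$ agents. Equality holds under the same condition as in Theorem 3.1. This recovers the formula of Humbert et al. (2023, Appendix A.1).

## B. Proofs

### B.1 Proof of Theorem 3.1

Sort the $N+1$ scores in increasing order, breaking ties with i.i.d. uniform labels on $[0,1]$ that are independent of the data. The pairs (score, label) are exchangeable and almost surely distinct, so the $(N+1)!$ orderings are equally likely. Let $H_a$ be the number of scores of agent $a$ placed before $S$, and let $J=\#\{a: H_a\geqslant \ell\}$.

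First, fix $i_1,\dots,i_m\in\{0,\dots,n\}$, with sum $r$. An ordering with $H_a=i_a$ for all $a$ is specified by choosing which scores of each agent precede $S$, then ordering these $r$ scores, then ordering the $N-r$ that follow $S$. Hence

$$
\mathbb P(H_1=i_1,\dots,H_m=i_m)
=\binom n{i_1}\cdots\binom n{i_m}\frac{r!\,(N-r)!}{(N+1)!}
=\frac1{N+1}\,\frac{\binom n{i_1}\cdots\binom n{i_m}}{\binom Nr}. \tag{4}
$$

This is symmetric in $i_1,\dots,i_m$. Thus $\mathbb P(J=j)$ is $\binom mj$ times the sum of (4) over $i_1,\dots,i_j\geqslant\ell$ and $i_{j+1},\dots,i_m<\ell$. Comparing with (2), we get $\mathbb P(J\geqslant k)=1-M_{\ell,k}$.

Second, $Y\notin\widehat{\mathcal C}_{\ell,k}(X)$ means that $\widehat Q_{(\ell,k)}<S$. This happens exactly when at least $k$ agents have $S^{(a)}_{(\ell)}<S$, that is, when at least $k$ agents each hold at least $\ell$ scores strictly below $S$. Every score strictly below $S$ is placed before $S$, so

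$$
\big\{Y\notin\widehat{\mathcal C}_{\ell,k}(X)\big\}\subseteq\{J\geqslant k\}. \tag{5}
$$

This proves the lower bound.

If no calibration score equals $S$, the scores placed before $S$ are exactly those strictly below it, and the two events in (5) coincide. For i.i.d. scores with a continuous c.d.f., this is almost surely the case, since two independent atomless variables are equal with probability zero. $\qquad\blacksquare$

### B.2 Proof of Proposition 3.2

By Appendix B.1, $M_{\ell,k}=\mathbb P(J<k)$. Read the sorted list from the bottom. Call *pivot* the calibration score at which, for the first time, $k$ agents have each appeared at least $\ell$ times. Then $J<k$ if and only if $S$ precedes the pivot, and we count the orderings in which it does.

Let $i_a$ be the number of scores of agent $a$ up to and including the pivot, and let $r=i_1+\cdots+i_m$. The owner of the pivot has $i_a=\ell$, exactly $k-1$ other agents have $i_a\geqslant\ell$, and the rest have $i_a<\ell$. These roles can be assigned in $k\binom mk$ ways, each contributing the same number of orderings. We may therefore take the owner to be agent $k$ and the $k-1$ others to be agents $1,\dots,k-1$.

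Given such a vector $(i_1,\dots,i_m)$, the orderings correspond bijectively to the following choices:

- the $r$ calibration scores up to and including the pivot, in $\binom n{i_1}\cdots\binom n{i_m}$ ways;
- the pivot among the $\ell$ chosen scores of agent $k$, in $\ell$ ways;
- the order of the items before the pivot, namely $S$ and the other $r-1$ chosen scores, in $r!$ ways;
- the order of the items after the pivot, in $(N-r)!$ ways.

Multiplying these numbers by $k\binom mk$, summing over the vectors and dividing by $(N+1)!$ gives (3). $\qquad\blacksquare$
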